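# Near-Optimal Data Partitioning for Mixture Weight Training of Conditional Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture weight method trains a conditional maximum entropy model on each of $p$ shards of $m$ examples and averages the weight vectors. With random shards, it has a bias that more machines do not remove. We treat the partition as a design choice and determine, up to polylogarithmic factors, the accuracy that the best partition guarantees on an arbitrary data set. Let the features have norm at most $R$ and dimension $N\ge2$, and let $\kappa=R^2/\lambda\ge1$, where $\lambda$ is the regularization parameter. If $p$ is a power of two and $m$ exceeds $\kappa$ by a polylogarithmic factor, the worst-case gap in the pooled training objective is
$$\min\Big\{\frac{\kappa^2}{m^2},\ \frac{\kappa^2N}{m^3},\ \frac{\kappa^3N^2}{m^4}\Big\}.$$
The first term is attained in polynomial time from a pilot model trained on $m$ examples. The other two use a pilot within distance $1/(8R)$ of the solution. By comparison, random shards can have gap $\kappa^3/m^2$ in dimension one, and for general smooth convex losses no partition guarantees better than $\kappa/m$. For fixed $N$ and $\kappa$, a partition that needs no pilot raises the number of usable machines for $n$ examples from $n^{1/2}$ to $n^{3/4}$, which is optimal in the worst case.

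## 1 Introduction

Conditional maximum entropy (maxent) models [3], or multinomial logistic regression models, are a standard tool for classification with many classes. On large data sets, the simplest distributed way to train them is to split the data, run an ordinary trainer on each shard, and average the results once.

Mann, McDonald, Mohri, Silberman and Walker [12] called this the mixture weight method and gave a dimension-free analysis of it. Their bound has a deviation term, which decreases with the number of machines, and an expectation term, which they bound only by the error of one shard. Later work examined this second term. For fixed dimension and curvature, the bias is of order $1/m$, so averaging matches pooled training on $n$ examples with up to about $\sqrt n$ machines [14, 18]. The general bound of [18] on the squared error contains a term $\kappa^6/m^2$. Shamir, Srebro and Zhang [15] gave a convex problem with $\lambda\approx m^{-1/2}$ on which averaging does no better than one shard. The proposed remedies change the estimator [18], the messages [16], or the local objective and the number of rounds [15].

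All of these statistical analyses take the shards to be random. They therefore leave open whether the defect lies in the averaging or in the shards. In a data center the partition can be chosen, a freedom that [12] mentions only as a way to save bandwidth on sparse features.

This paper determines how accurate the unmodified method becomes when the partition is chosen well. We prove upper and lower bounds that match up to polylogarithmic factors, when $p$ is a power of two, $N\ge2$, and $m$ exceeds $\kappa$ by a polylogarithmic factor. The upper bounds hold for every data set. They need no distributional assumption and no bound on the norm of the solution, and they depend only polylogarithmically on the number of classes. In particular, in any dimension, a good partition replaces the guarantee $\kappa/m$ for one random shard by its square.

The partition is built with known tools from discrepancy theory. We use the Gram–Schmidt walk [2], with the augmentation of Harshaw et al. [7], inside the recursive halving of couples used in kernel thinning [5]. The closest earlier result is that of Karnin and Liberty [10]. They balance Taylor tensors to obtain one subset that approximates the logistic loss on a bounded ball within $O(\sqrt N/m)$. Gradient balancing has been used to order examples for stochastic gradient descent [11], and Hanneke et al. [6] study the best single training subset for a fixed learner. Our problem requires a different analysis. In high dimension, no partition can guarantee that the local weight vectors are closer to the pooled one than random sampling does, so the gain must come from cancellation between shards.

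Section 2 describes the partitioning method and its cost. Section 3 proves the upper bounds. Section 4 proves the lower bound, and gives the comparisons with random shards and with general convex losses.

## 2 Sharded Training of Conditional Maxent Models

We first fix the optimization problem and the measure of accuracy, then describe the partitioning method and summarize its cost and guarantees.

### 2.1 Conditional Maxent Optimization Problem

Let $\mathcal Y$ be a finite set of at least two classes, and let $\Phi\colon\mathcal X\times\mathcal Y\to\mathbb R^N$ satisfy $\|\Phi\|\le R$. The model is $p_w[y|x]\propto\exp(w\cdot\Phi(x,y))$. Let $S$ be any list of $n=pm$ examples $(x_i,y_i)$, and put $L_i(w)=-\log p_w[y_i|x_i]$. For a list $T$ of examples, $P_Tf$ denotes the average of $f_i$ over $i\in T$. Training on $T$ returns
$$w_T=\operatorname*{argmin}_w F_T(w),\qquad F_T(w)=\lambda\|w\|^2+P_TL(w).$$

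We assume $\kappa=R^2/\lambda\ge1$ and rescale so that $R=1$ and $\lambda=1/\kappa$. This leaves objective values unchanged. We write $\Lambda=\log(n|\mathcal Y|)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Each $L_i$ satisfies $\|\nabla L_i\|\le2$, so $\|w_T\|\le\kappa$. Its Hessian is the covariance of $\Phi(x_i,\cdot)$ under the model, so $0\preceq\nabla^2L_i\preceq I$. Define the *score seminorm*
$$|h|_\Phi=\max_{i\in S,\,y\in\mathcal Y}|h\cdot\Phi(x_i,y)|\le\|h\|.$$
Adding $h$ to $w$ changes every model probability, and hence every variance, by a factor of at most $e^{2|h|_\Phi}$. This gives the standard comparison (see [1])
$$e^{-2|h|_\Phi}\,\nabla^2L_i(w)\preceq\nabla^2L_i(w+h)\preceq e^{2|h|_\Phi}\,\nabla^2L_i(w).\tag{1}$$

### 2.2 Mixture Weight Method

Given a partition of $S$ into shards $S_1,\dots,S_p$ of size $m$, the method returns $\bar w=\frac1p\sum_kw_{S_k}$. All machines use the same $\lambda$ as the pooled problem. We measure accuracy by
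$$\operatorname{gap}(w)=F_S(w)-F_S(w_S)\ \ge\ \lambda\|w-w_S\|^2.\tag{2}$$
Our results are stated in terms of
$$\varepsilon=\min\Big\{\frac{\kappa^2}{m^2},\frac{\kappa^2N}{m^3},\frac{\kappa^3N^2}{m^4}\Big\}=\frac{\kappa^2}{m^2}\min\Big\{1,\frac Nm\Big\}\min\Big\{1,\frac{\kappa N}m\Big\}.\tag{3}$$

### 2.3 Balanced Sharding Method

The Gram–Schmidt walk [2] is a randomized polynomial-time algorithm. Given vectors $v_j$ of norm at most one, or just their Gram matrix, it returns signs $s_j\in\{\pm1\}$ such that
$$\mathrm E\exp\Big(\theta\cdot\sum_js_jv_j\Big)\le\exp(20\|\theta\|^2)\quad\text{for all }\theta.\tag{4}$$

Assign to each example a vector of *statistics* $\psi_i$ with $\|\psi_i\|\le2$. In the basic version, $\psi_i=\nabla L_i(v)$ for a pilot model $v$. Let $p=2^J$ with $J\ge1$, and index the machines by strings of $J$ bits. Start from any placement of $m$ examples per machine and run the procedure of Figure 1. There, $e_j$ is the $j$th coordinate vector of $\mathbb R^m$, and all walks use independent randomness.

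```
for t ← 1 to J do
    for each pair of machines differing only in bit t, in parallel do
        match their 2m examples into couples (a_j, b_j), j = 1, ..., m
        s ← WALK on the vectors (e_j, ψ[a_j] − ψ[b_j]) / 5
        the machine with bit t = 0 takes a_j if s_j = +1, and b_j otherwise
        the other machine takes the remaining examples
```

Figure 1: Balanced Sharding

### 2.4 Comparison of Costs and Guarantees

No step of Figure 1 involves more than $2m$ examples. Each example moves at most $\log_2p$ times, whereas a random shuffle moves it once. The basic version also trains and broadcasts one pilot. After that, training, averaging and prediction cost exactly what they do with random shards.

Table 1 summarizes the guarantees. Its last column gives the number of machines at which the gap reaches $\kappa/n$, the level of the statistical guarantee for pooled training.

| Shards | Range | Worst-case gap | Machines |
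|---|---|---|---|
| Random | $m\ge C\kappa^2$, $\kappa\ge C$ | at least $\kappa^3/m^2$ | at most $n^{1/2}/\kappa$ |
| Best | $N\ge m$ | $\kappa^2/m^2$ | $(n/\kappa)^{1/2}$ |
| Best | $m/\kappa\le N\le m$ | $\kappa^2N/m^3$ | $n^{2/3}/(\kappa N)^{1/3}$ |
| Best | $N\le m/\kappa$ | $\kappa^3N^2/m^4$ | $n^{3/4}/(\kappa N)^{1/2}$ |

Table 1: Accuracy of the mixture weight method, up to polylogarithmic factors. The last three rows assume $N\ge2$, $m\ge C\kappa\Lambda^3$, and $p$ a power of two.

## 3 Theoretical Analysis

The analysis has three steps. We first show that the shards are very well balanced on the statistics $\psi$, and about as good as random shards on everything else. We then expand each local solution as the pooled solution, plus a linear term, plus a remainder. The linear terms cancel exactly in the average. They can have large norm, but balancing makes all their scores small, and this is enough to bound the remainders.

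Write $\Delta_kf=P_{S_k}f-P_Sf$, so that $\sum_k\Delta_kf=0$. A function is called *fixed* if it does not depend on the randomness of Figure 1. "With high probability" means with probability at least $1-Cn^{-10}$.

**Lemma 1.** *For every shard $k$, every vector $\theta$, and every fixed vector-valued function $f$, the following hold.*

*(a)* $\mathrm E\exp(\theta\cdot\Delta_k\psi)\le\exp(C\|\theta\|^2/m^2)$.

*(b)* $\mathrm E\|\Delta_kf\|^2\le (C/m)\,P_S\|f\|^2$.

*(c) If $\|f_i\|\le1$ for all $i$, then $\mathrm E\exp(\theta\cdot\Delta_kf)\le\exp(C\|\theta\|^2/m)$, and $\max_k\|\Delta_kf\|\le C\sqrt{\Lambda/m}$ with high probability.*

*Proof.* Let $T_t$ be the set of examples held after round $t$ by the machines that agree with $k$ in their first $t$ bits. Then $T_0=S$, $T_J=S_k$, and $|T_t|=2^{J-t}m$. The set $T'=T_t$ contains one member of each couple of $T=T_{t-1}$, so
$$P_{T'}f-P_Tf=\pm\frac1{|T|}\sum_js_j(f_{a_j}-f_{b_j}).\tag{5}$$
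Conditionally on the earlier rounds, these signs come from $|T|/(2m)$ independent walks.

For $f=\psi$, (4) bounds the conditional moment generating function of (5) by $\exp(C\|\theta\|^2/(m|T|))$. Since $\sum_t1/|T_{t-1}|\le1/m$, part (a) follows.

Applied to the coordinates $e_j$, (4) gives $\mathrm E\exp(a\cdot s)\le\exp(C\|a\|^2)$ for the whole sign vector. This proves the first claim of (c) in the same way. It also shows that $s$ has mean zero and covariance at most $CI$. Thus $P_{T_t}f$ is a martingale for every fixed $f$, and the increment (5) has second moment at most
$$C\,\mathrm E[P_T\|f\|^2]/|T|=C\,P_S\|f\|^2/|T|.$$
Summing over the rounds proves (b).

For a vector $s$ with this moment generating function and any matrix $A$, Hsu, Kakade and Zhang [8] show that $\|As\|\le C(\|A\|_F+\sqrt\tau\|A\|)$ with probability at least $1-e^{-\tau}$. With that conditional probability, therefore,
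$$\|P_{T'}f-P_Tf\|\le\frac C{|T|}\bigg[\Big(\sum_{i\in T}\|f_i\|^2\Big)^{1/2}+\sqrt\tau\sup_{\|\theta\|\le1}\Big(\sum_{i\in T}(\theta\cdot f_i)^2\Big)^{1/2}\bigg].\tag{6}$$
Taking $\tau=C\Lambda$, a union bound, and the sum over the rounds completes (c). □

The local solutions depend on the shards, so we also need estimates that are uniform in the weight vector. Let $H_T=\nabla^2F_T(w_S)$ and $H=H_S\succeq2\lambda I$. Let $\mathrm E_i$ and $\operatorname{Cov}_i$ refer to $y\sim p_{w_S}[\cdot|x_i]$. For a displacement $u$, define
$$\ell_i^u(y)=\log\frac{p_{w_S+u}[y|x_i]}{p_{w_S}[y|x_i]},$$
which differs from $u\cdot\Phi(x_i,y)$ by a constant. Let $\bar\ell_i^u$ be its truncation to $[-1,1]$, and set
$$K_i(u)=\mathrm E_i\big[e^{\ell_i^u}-1-\ell_i^u\big],\qquad \Gamma_i(u)=\operatorname{Cov}_i(\Phi,\bar\ell_i^u),\qquad Q_T(u)=\lambda\|u\|^2+P_TK(u).$$

The quantity $K_i(u)$ is the Kullback–Leibler divergence of $p_{w_S}[\cdot|x_i]$ from $p_{w_S+u}[\cdot|x_i]$. It also equals the Bregman divergence $L_i(w_S+u)-L_i(w_S)-u\cdot\nabla L_i(w_S)$. In particular, $Q_S(u)=\operatorname{gap}(w_S+u)$. We will use two elementary facts:
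$$\mathrm E_i(\bar\ell_i^u)^2+\mathrm E_i|\ell_i^u-\bar\ell_i^u|\le CK_i(u),\qquad\big|\sqrt{K_i(u)}-\sqrt{K_i(u')}\big|\le|u-u'|_\Phi.\tag{7}$$
The first follows from $e^z-1-z\ge c\min\{z^2,|z|\}$. For the second, view $K_i$ as a function of the score vector. Its gradient is the difference of the two distributions, whose $\ell_1$ norm is at most $\sqrt{2K_i}$ by Pinsker's inequality.

**Lemma 2.** *There are absolute constants $C_0,C_1$ such that, if $m\ge C_0\kappa\Lambda^3$, then $\beta=C_1\sqrt{\kappa\Lambda^3/m}$ is at most $1/2$ and the following holds with high probability. For every shard $k$ and every $u$ with $n^{-6}\le Q_S(u)\le n^6$,*
$$|Q_{S_k}(u)-Q_S(u)|\le\beta\,Q_S(u),\qquad\|H^{-1/2}\Delta_k\Gamma(u)\|\le\beta\sqrt{Q_S(u)}.\tag{8}$$
*Moreover, $H_{S_k}\preceq3H$ for every $k$.*

The proof is a chaining argument, given in Appendix A. We enlarge $C_0$ below when needed. The next lemma is the expansion of a local solution. It requires the linear term to have small scores, but not small norm.

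**Lemma 3.** *Suppose the conclusions of Lemma 2 hold, and let $T=S_k$. Write $\nabla F_T(w_S)=g+g'$ with $\|g\|\le4$, and put*
$$\delta=-H^{-1}g,\qquad u=w_T-w_S-\delta.$$
*If $|\delta|_\Phi\le c_0$, for a sufficiently small absolute constant $c_0$, then*
$$Q_S(u)\le C\kappa\|g'\|^2+C\kappa\|g\|^2\Big(|\delta|_\Phi+\min\{\beta,\ \kappa\|H_T-H\|\}\Big)^2+n^{-6}.\tag{9}$$

*Proof.* Put $Q=Q_S(u)$, $\zeta=|\delta|_\Phi$ and $\eta=\sqrt\kappa\,\|g\|$. Then $\|H^{1/2}\delta\|\le\eta$ and $\|u\|\le\sqrt{\kappa Q}$. Since $\|u\|\le4\kappa$, we have $Q\le n^6$. We may assume $Q\ge n^{-6}$, so (8) applies and $Q/2\le Q_T(u)\le2Q$.

The point $w_S+\delta+u$ minimizes $F_T$. By (1), shifting both arguments by $\delta$ changes a Bregman divergence of $F_T$ by a factor of at most $e^{2\zeta}$. Hence
$$0\ge F_T(w_S+\delta+u)-F_T(w_S+\delta)\ge u\cdot\nabla F_T(w_S+\delta)+e^{-2\zeta}Q_T(u).$$
Let $r_i=\nabla L_i(w_S+\delta)-\nabla L_i(w_S)-\nabla^2L_i(w_S)\delta$. Using $H\delta=-g$, we obtain
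$$Q/4\le|u\cdot g'|+|u\cdot P_Tr|+|u\cdot(H_T-H)\delta|.\tag{10}$$
The first term is at most $\sqrt\kappa\,\|g'\|\sqrt Q$.

For the second term, let $\xi_i(y)=\delta\cdot\Phi(x_i,y)-\mathrm E_i[\delta\cdot\Phi]$, so that $|\xi_i|\le2\zeta$. Put
$$\omega_i=\frac{e^{\xi_i}}{\mathrm E_ie^{\xi_i}}-1-\xi_i.$$
Then $r_i=\mathrm E_i[\omega_i\Phi]$, $\mathrm E_i\omega_i=0$, and $|\omega_i|\le C(\xi_i^2+\mathrm E_i\xi_i^2)$. It follows that $|\omega_i|\le C\zeta^2$ and $\mathrm E_i\omega_i^2\le C\zeta^2\,\delta\cdot\nabla^2L_i(w_S)\delta$. Now write
$$u\cdot r_i=\mathrm E_i[\omega_i\bar\ell_i^u]+\mathrm E_i[\omega_i(\ell_i^u-\bar\ell_i^u)].$$
The Cauchy–Schwarz inequality, (7) and $H_T\preceq3H$ give
$$|u\cdot P_Tr|\le C\zeta\eta\sqrt Q+C\zeta^2Q.$$

We bound the third term in two ways. Since $\delta\cdot\nabla^2L_i(w_S)u=\mathrm E_i[\xi_i\ell_i^u]$ and $\delta\cdot\Gamma_i(u)=\mathrm E_i[\xi_i\bar\ell_i^u]$, these two quantities differ by at most $C\zeta K_i(u)$. By (8),
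$$|u\cdot(H_T-H)\delta|\le\beta\eta\sqrt Q+C\zeta Q.$$
Alternatively, $\|\delta\|\le\sqrt\kappa\,\eta$ gives
$$|u\cdot(H_T-H)\delta|\le\kappa\|H_T-H\|\,\eta\sqrt Q.$$

Substitute these bounds in (10). For $c_0$ small, the multiples of $\zeta Q$ and $\zeta^2Q$ are absorbed by the left side. Dividing by $\sqrt Q$ and squaring gives (9). □

We can now prove the dimension-free bound.

**Theorem 1.** *Let $S$ be any data set, let $p$ be a power of two, and let $m\ge C_0\kappa\Lambda^3$. For any pilot $v$, balanced sharding with $\psi_i=\nabla L_i(v)$ satisfies*
$$\mathrm E\operatorname{gap}(\bar w)\le C\Lambda^4\frac{\kappa^2}{m^2}+C\frac\kappa m\operatorname{gap}(v).\tag{11}$$
*If $v$ is trained on $m$ examples drawn uniformly with replacement from $S$, then*
$$\mathrm E\operatorname{gap}(\bar w)\le C\Lambda^4\frac{\kappa^2}{m^2},\qquad\mathrm E\|\bar w-w_S\|\le C\Lambda^2\frac{\kappa^{3/2}}m.$$

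*Proof.* Since $\nabla F_S(w_S)=0$, we have $\nabla F_{S_k}(w_S)=g_k+g_k'$, where
$$g_k=\Delta_k\nabla L(v),\qquad g_k'=\Delta_k\big(\nabla L(w_S)-\nabla L(v)\big).$$
Define $\delta_k$ and $u_k$ as in Lemma 3. Because $\sum_kg_k=0$, the linear terms cancel and $\bar w-w_S=\frac1p\sum_ku_k$. By convexity,
$$\operatorname{gap}(\bar w)\le\frac1p\sum_kQ_S(u_k).\tag{12}$$

The vectors $H^{-1}\Phi(x_i,y)$ are fixed and have norm at most $\kappa$. By Lemma 1(a), Lemma 1(c) and a union bound, with high probability all shards satisfy
$$|\delta_k|_\Phi\le C\kappa\sqrt\Lambda/m,\qquad\|g_k\|\le C\sqrt{\Lambda/m}.\tag{13}$$
For $C_0$ large, the first bound is at most $\min\{c_0,\beta\}$. On the intersection with the event of Lemma 2, Lemma 3 then gives
$$Q_S(u_k)\le C\kappa\|g_k'\|^2+C\Lambda^4\kappa^2/m^2.$$
We always have $Q_S(u_k)\le C\kappa^2\le Cn^2$, so the exceptional event contributes at most $Cn^{-8}$ to the expectation.

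Each $L_i$ is convex with a $1$-Lipschitz gradient, which implies $\|\nabla L_i(v)-\nabla L_i(w_S)\|^2\le2K_i(v-w_S)$. Lemma 1(b) therefore yields $\mathrm E\|g_k'\|^2\le C\operatorname{gap}(v)/m$. This proves (11).

Replacing one of the $m$ pilot examples moves $v$ by at most $2\kappa/m$ [12, Theorem 1], and so changes any loss by at most $4\kappa/m$. The usual stability argument [4] gives $\mathrm E\operatorname{gap}(v)\le4\kappa/m$. The remaining claims follow from (11) and (2). □

The same proof covers voting. By (7),
$$P_SK(w_{S_k}-w_S)\le2Q_S(u_k)+2|\delta_k|_\Phi^2.$$
With the sampled pilot, each local model therefore reproduces the pooled predictions on $S$ within expected average divergence $C\Lambda^4\kappa^2/m^2$. By convexity, so does the average of the $p$ predictive distributions.

In lower dimension, it pays to balance Hessians as well. For a pilot $v$ and an order $d\ge2$, define the *Taylor statistics*
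$$\psi_i=\Big(\frac{\nabla^jL_i(v)}{2^j\,j!}\Big)_{j=1,\dots,d},\tag{14}$$
where tensors carry the Frobenius norm.

These have norm at most $2$. Apart from the term $-\Phi(x_i,y_i)$ at $j=1$, the tensor $\nabla^jL_i(v)$ is the $j$th cumulant of $\Phi$. By the moment–cumulant formula, this cumulant has norm at most $\sum_\pi(|\pi|-1)!$, where $\pi$ ranges over the partitions of $\{1,\dots,j\}$. These numbers have exponential generating function $-\log(2-e^z)$. Thus, at every point $v$,
$$\sum_{j\ge1}\frac{\|\nabla^jL_i(v)\|}{2^j\,j!}\le\frac12-\log(2-e^{1/2})<2.\tag{15}$$

**Theorem 2.** *Let $S$ be any data set, let $p$ be a power of two, and let $m\ge C_0\kappa\Lambda^3$. Suppose that $\|v-w_S\|\le\rho\le1/8$ and $(4\rho)^{d-1}\le m^{-1/2}$. Then balanced sharding with the statistics (14) satisfies*
$$\mathrm E\operatorname{gap}(\bar w)\le C\Lambda^4\varepsilon.$$
*In particular, taking $v=w_S$ and $d=2$, every such data set has a partition with $\operatorname{gap}(\bar w)\le C\Lambda^4\varepsilon$.*

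*Proof.* Put $h=w_S-v$, and consider the Taylor polynomial of degree $d$ of $L_i$ at $v$. Its gradient at $w_S$ paired with a vector $\theta$, and its Hessian at $w_S$ paired with a matrix $\Theta$, are the inner products of $\psi_i$ with
$$\big(j\,2^j\,h^{\otimes(j-1)}\otimes\theta\big)_j\qquad\text{and}\qquad\big(j(j-1)\,2^j\,h^{\otimes(j-2)}\otimes\Theta\big)_j.$$
Since $\|h\|\le1/8$, these have norms at most $C\|\theta\|$ and $C\|\Theta\|_F$.

By (15) and Taylor's theorem, the errors in this gradient and this Hessian have norm at most
$$2^{d+2}\,d(d+1)\rho^{d-1}\le C(4\rho)^{d-1}\le C/\sqrt m.$$
Apply Lemma 1(a) to the polynomial parts and Lemma 1(c) to the errors, and combine the two by the Cauchy–Schwarz inequality. With $g_k=\nabla F_{S_k}(w_S)$, this gives
$$\mathrm E\,e^{\theta\cdot g_k}\le e^{C\|\theta\|^2/m^2},\qquad\mathrm E\,e^{\langle\Theta,\,H_{S_k}-H\rangle}\le e^{C\|\Theta\|_F^2/m^2}.\tag{16}$$

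Now use Lemma 3 with this $g_k$ and with $g_k'=0$. Relations (12) and (13) hold as before. By (16) and a union bound over a $1/4$-net of the unit sphere, of size at most $9^N$, we also have with high probability
$$\max_k\big(\|g_k\|+\|H_{S_k}-H\|\big)\le C\sqrt{N\Lambda}/m.$$
Substituting in (9) yields
$$Q_S(u_k)\le C\Lambda^4\,\kappa\min\Big\{\frac1m,\frac N{m^2}\Big\}\min\Big\{\frac\kappa m,\frac{\kappa^2N}{m^2}\Big\}+n^{-6}\le C\Lambda^4\varepsilon.$$
The exceptional event contributes at most $Cn^{-8}\le C\varepsilon$, and (12) completes the proof. □

The pilot in Theorem 2 need not come from pooled training. Apply [12, Theorem 2] to the empirical distribution of $S$. It shows that a pilot trained on $128\kappa^2(1+\sqrt{\log(1/\alpha)})^2$ sampled examples is within $1/8$ of $w_S$ with probability at least $1-\alpha$. This number does not depend on $n$, and $d=O(\log m)$ then suffices. The Gram matrix of (14) can be computed in polynomial time if $d$ is bounded, if $N$ is bounded, or if there are two classes, in which case the tensors have rank one.

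For fixed dimension and regularization, both the pilot and the logarithmic factors can be removed.

**Theorem 3.** *Fix $N$ and $\kappa_0\ge1$. For every $m$, there are statistics $\psi_i$, each computed from example $i$ alone, with the following property. For every data set, every power of two $p$, and every $\kappa\in[1,\kappa_0]$, balanced sharding satisfies*
$$\mathrm E\|\bar w-w_S\|\le C(N,\kappa_0)/m^2.$$

*Proof.* Let $V$ be a finite $1/8$-net of the ball of radius $\kappa_0$. Concatenate the statistics (14) over $v\in V$, with $d=2+\lceil\log_2m\rceil$, and divide by $\sqrt{|V|}$. Some $v\in V$ is within $1/8$ of $w_S$. The derivation of (16) used no lower bound on $m$, so (16) holds with $C$ replaced by $C|V|$.

Let $\delta_k=-H^{-1}g_k$ and $u_k=w_{S_k}-w_S-\delta_k$. Strong convexity and the bound (15) on third derivatives give
$$\|u_k\|\le\kappa\|\nabla F_{S_k}(w_S+\delta_k)\|\le C\kappa\big(\|H_{S_k}-H\|\,\|\delta_k\|+\|\delta_k\|^2\big).$$
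By (16), the right side has expectation at most $C(N,\kappa_0)/m^2$. Finally, $\bar w-w_S$ is the average of the $u_k$. □

These theorems allow a direct comparison with pooled training. Suppose that $S$ is drawn i.i.d., and let $w^\star$ minimize the regularized expected loss. The pooled guarantee of [12] is $\mathrm E\|w_S-w^\star\|\le\kappa\sqrt{2/n}$. By (2),
$$\mathrm E\|\bar w-w^\star\|\le\kappa\sqrt{2/n}+\sqrt{\kappa\,\mathrm E\operatorname{gap}(\bar w)}.$$
The mixture therefore keeps the pooled guarantee, up to a constant, whenever its expected gap is $O(\kappa/n)$. Solving for $p$ gives the last column of Table 1. For the usual scaling $\kappa=\sqrt n$, Theorem 1 allows about $n^{1/4}$ machines in any dimension. For fixed $N$ and $\kappa$, Theorem 3 gives $\mathrm E\|\bar w-w_S\|=o(n^{-1/2})$ whenever $p=o(n^{3/4})$.

## 4 Lower Bounds

We now show that the rate $\varepsilon$ cannot be improved. The bound covers partitions, and also any scheme with overlapping or unequal shards that represents all examples equally.

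**Theorem 4.** *Let $N\ge2$, let $1\le\kappa\le m$, and let $p$ be even. There is a two-class data set $S$ of size $pm$ with the following property. Let $T_1,T_2,\dots$ be any finite family of lists of at most $m$ examples from $S$. Let $\mu$ be any probability vector with $\sum_k\mu_kP_{T_k}=P_S$. Then $w_\mu=\sum_k\mu_kw_{T_k}$ satisfies*
$$\|w_\mu-w_S\|^2\ge c\kappa\varepsilon,\qquad\operatorname{gap}(w_\mu)\ge c\varepsilon.$$
*If $N>2m$, the same holds when each shard may place arbitrary probability weights on its examples.*

*Proof.* Let $\mathcal Y=\{\pm1\}$ and $\Phi(x,y)=yx$, and give all examples the label $+1$. Put
$$M=\min\{N-1,2m\},\qquad a^2=\min\{1,m/(\kappa M)\}.$$
For $j=1,\dots,M$, include $p/2$ copies of $x_j=(ae_0+e_j)/\sqrt2$, where $e_0,\dots,e_M$ are orthonormal. Let all remaining inputs be zero. Each type $j$ has frequency $1/(2m)$ in $S$.

Let $h(t)=(1+e^{2t})/2$. On $[0,\infty)$, this function is convex and satisfies $h\ge1$ and $h'\ge1$. For a list in which type $j$ has frequency $f_j$, the optimality conditions read
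$$w=\frac\kappa2\sum_j\alpha_jx_j,\qquad f_j=\alpha_jh(t_j),\qquad t_j=\frac\kappa4(\alpha_j+a^2A),\qquad A=\sum_j\alpha_j,\tag{17}$$
with $\alpha_j\ge0$.

For the pooled problem, all $\alpha_j$ are equal by symmetry. Their sum $A^*$ solves $G(A^*)=M/(2m)$, where
$$G(A)=A\,h(\gamma A),\qquad\gamma=\frac\kappa4\Big(\frac1M+a^2\Big).$$
Since $A^*\le M/(2m)$, we have $\gamma A^*\le\kappa(1+a^2M)/(8m)\le1/4$. It follows that $A^*\ge M/(4m)$ and that $G'\le2$ on $[0,A^*]$.

Let $\mathrm E_\mu$ denote the average over the shards, and put $\bar A=\mathrm E_\mu A>0$. A nonzero frequency in a shard is at least $1/m$. Hence the average number of types present is at most $m\,\mathrm E_\mu\sum_jf_j=M/2$. For weighted shards with $N>2m$, this number is at most $m=M/2$ directly. In both cases, the Cauchy–Schwarz inequality gives $\mathrm E_\mu\sum_j\alpha_j^2\ge2\bar A^2/M$. Together with $\mathrm E_\mu A^2\ge\bar A^2$, this yields
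$$\frac1{\bar A}\,\mathrm E_\mu\sum_j\alpha_jt_j\ge\gamma\bar A+\frac{\kappa\bar A}{4M}.$$
Jensen's inequality, with weights $\mu_k\alpha_j/\bar A$, now gives
$$G(A^*)=\mathrm E_\mu\sum_j\alpha_jh(t_j)\ge\bar A\,h\Big(\gamma\bar A+\frac{\kappa\bar A}{4M}\Big)\ge G(\bar A)+\frac{\kappa\bar A^2}{4M}.$$

Thus $\bar A\le A^*$ and $A^*-\bar A\ge\kappa\bar A^2/(8M)$. If $\bar A\ge M/(8m)$, this shows $A^*-\bar A\ge\kappa M/(512m^2)$. Otherwise $A^*-\bar A\ge M/(8m)$, which is larger.

By (17), the $e_0$ coordinate of a solution is $\kappa aA/(2\sqrt2)$. Therefore
$$\|w_\mu-w_S\|^2\ge c\,\frac{\kappa^4M^2a^2}{m^4}=c\kappa\min\Big\{\frac{\kappa^3M^2}{m^4},\frac{\kappa^2M}{m^3}\Big\}\ge c\kappa\varepsilon,$$
where the last step uses $M\ge\frac12\min\{N,m\}$. The bound on the gap follows from (2). □

For fixed $N\ge2$ and $\kappa$, Theorem 4 gives $\|\bar w-w_S\|\ge c/m^2$. The exponent $3/4$ is thus optimal in the worst case over data sets.

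Two examples show that both the choice of shards and the form of the model matter. The first is an instance of the usual second-order bias [14, 18], arranged to display the dependence on $\kappa$.

**Random shards.** Let $\kappa$ be a large integer, and take a single input with $N=1$. Let $\kappa$ classes have feature $0$, two classes have feature $1$, and one class have feature $-1$. Let half of the observed labels have feature $1$, and half have feature $-1$. A shard with mean observed feature $b$ has solution $\chi^{-1}(\kappa b)$, where
$$\chi(w)=2w+\frac{2e^w-e^{-w}}{1+(2e^w+e^{-w})/\kappa},\qquad\chi'\ge2.$$

As $\kappa\to\infty$, the function $\chi$ and its derivatives converge on compact sets to $2w+2e^w-e^{-w}$ and its derivatives. The limit has a root $w_0<0$, at which its second derivative is $-2w_0>0$. Hence $(\chi^{-1})''(0)\le-c$ for large $\kappa$. The second-order Taylor expansion of $\chi^{-1}$ at zero has error at most $C|t|^3$ for all $t$. For $|t|\le1$ this follows from the convergence, and for $|t|>1$ from the Lipschitz bound.

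Under a uniformly random partition with $p\ge2$, we have $\mathrm Eb=0$, $\mathrm Eb^2\ge1/(2m)$ and $\mathrm E|b|^3\le Cm^{-3/2}$. For $m\ge C\kappa^2$, it follows that
$$|\mathrm E\bar w-w_S|\ge c\kappa^2/m,\qquad\mathrm E\operatorname{gap}(\bar w)\ge c\kappa^3/m^2.$$
On this data set, Theorem 2 gives a partition with gap $C\Lambda^4\kappa^3/m^4$, provided $p$ is a power of two and $m\ge C_0\kappa\Lambda^3$.

**General convex losses.** For $w=(t,z)\in\mathbb R\times\mathbb R^n$, let $\mathcal C$ be the cone $\{t\ge\|z\|\}$. Replace $L_i$ by
$$\tfrac12\operatorname{dist}(w,\mathcal C)^2+\Big(e_i-\frac1n\sum_je_j\Big)\cdot z.$$
These losses are convex and have $1$-Lipschitz gradients, and the pooled solution is zero. In every shard, the mean linear coefficient has norm $b=\sqrt{1/m-1/n}$. Writing $r=\|z\|$, the local problem reduces to minimizing
$$\lambda(t^2+r^2)+\tfrac14(r-t)^2-br.$$
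Its solution has $t=b/(4\lambda(1+2\lambda))$, whatever the shard. For $p\ge2$, every partition therefore has gap at least $c\kappa/m$. The squared rate of Theorem 1 is thus not a consequence of smoothness and strong convexity alone.

## 5 Conclusion

Part of the error of the mixture weight method is due to random sharding, and a balanced partition removes it. The rest is intrinsic. In the worst case it equals (3) up to a factor $\Lambda^4$, when $N\ge2$, $m\ge C_0\kappa\Lambda^3$ and $p$ is a power of two.

These results are theoretical, and we report no experiments. Balancing moves data. When the data are already in place and the local objective can be modified, a gradient correction as in [15] uses much less bandwidth. We leave open the exact logarithmic factors, the range $m<C_0\kappa\Lambda^3$, and whether a pilot trained on $m$ examples attains all three terms of (3) when $m<\kappa^2$.

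## A Proof of Lemma 2

Chaining in the score seminorm is familiar from fast rates for smooth losses [17] and from sparsification [9]. We apply it to the dependent signs of Figure 1, and to the vector-valued function $\Gamma$.

*Proof.* We first treat one halving step $T\to T'$, conditionally on the earlier rounds. Let $\mathcal U$ be a nonempty subset of the Euclidean ball of radius $U$. Suppose that vector-valued functions $f_i$ satisfy, for all $u,u'\in\mathcal U$ and all unit vectors $\theta$,
$$\sum_{i\in T}\|f_i(u)\|^2\le a^2,\qquad\sum_{i\in T}\big(\theta\cdot(f_i(u)-f_i(u'))\big)^2\le b^2|u-u'|_\Phi^2.\tag{18}$$
We claim that, with probability at least $1-n^{-20}$,
$$\sup_{u\in\mathcal U}\|P_{T'}f(u)-P_Tf(u)\|\le C\Lambda^{3/2}\,\frac{a+bU}{|T|}.\tag{19}$$

The dual Sudakov inequality [13] states that the Euclidean unit ball can be covered by $\exp(C(\mathrm E|Z|_\Phi)^2/r^2)$ balls of radius $r$ in the seminorm, where $Z$ is a standard Gaussian vector. Here $\mathrm E|Z|_\Phi\le C\sqrt\Lambda$. Hence, for $0\le l\le l_0=\lceil\log_2n\rceil$, there are nets $\mathcal N_l\subset\mathcal U$ of radius $2^{1-l}U$ with $\log|\mathcal N_l|\le C4^l\Lambda$. We take $\mathcal N_0$ to be a single point.

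Apply (6) to $f$ at that point, with $\tau=C\Lambda$. Apply it also to every difference $f(v)-f(v')$ with $v\in\mathcal N_l$, $v'\in\mathcal N_{l-1}$ and $|v-v'|_\Phi\le6\cdot2^{-l}U$. For these, take $\tau$ to be a large multiple of $4^l\Lambda$. By a union bound, all the resulting inequalities hold with probability at least $1-n^{-20}$. By (18), each right side is at most $C\sqrt\Lambda\,(a+bU)/|T|$.

Given $u$, let $u_l$ be a nearest point of $\mathcal N_l$. Write $f(u)$ as the sum of $f(u_0)$, the $l_0$ successive differences, and $f(u)-f(u_{l_0})$. By (5), (18) and the Cauchy–Schwarz inequality, the last term contributes at most
$$b\,|u-u_{l_0}|_\Phi/\sqrt{|T|}\le2bU/|T|.$$
Since $l_0\le C\Lambda$, this proves (19).

We now argue by induction along the halving steps. Let $\mathcal I=\{u:n^{-6}\le Q_S(u)\le n^6\}$, and assume that $Q_T\le2Q_S$ on $\mathcal I$. This holds for $T=S$.

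Every $u$ with $\|u\|=1/n$ belongs to $\mathcal I$, because $1/n\le\lambda\le1$. For such $u$, (1) shows that $Q_T(u)$ is within a factor $e^{2/n}$ of $\frac12u\cdot H_Tu$, and likewise for $S$. For $C_0$ large, it follows that
$$H_T\preceq2e^{4/n}H\preceq3H.$$

Cover $\mathcal I$ by $O(\Lambda)$ sets of the form $\mathcal U=\{u\in\mathcal I:q/2\le Q_S(u)\le q\}$. On such a set, we may take $U=\sqrt{\kappa q}$, and we have $P_TK(u)\le2q$. We apply (19) to two functions.

* Let $f_i=K_i$. Since $K_i(u)\le U^2/2$, we may take $a^2=\kappa|T|q^2$. By (7),
$$(K_i(u)-K_i(u'))^2\le2\big(K_i(u)+K_i(u')\big)|u-u'|_\Phi^2,$$
so we may take $b^2=8|T|q$.

* Let $f_i=H^{-1/2}\Gamma_i$. By (7), $\|\Gamma_i(u)\|^2\le\mathrm E_i(\bar\ell_i^u)^2\le CK_i(u)$, so we may take $a^2=C\kappa|T|q$. Since $|\bar\ell_i^u-\bar\ell_i^{u'}|\le2|u-u'|_\Phi$, the Cauchy–Schwarz inequality gives
$$\big(\theta\cdot(f_i(u)-f_i(u'))\big)^2\le4|u-u'|_\Phi^2\ \theta\cdot H^{-1/2}\nabla^2L_i(w_S)H^{-1/2}\theta.$$
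Because $H_T\preceq3H$, we may take $b^2=12|T|$.

Put $\beta_T=C\sqrt{\kappa\Lambda^3/|T|}$. For all $u\in\mathcal I$, the two applications give
$$|Q_{T'}(u)-Q_T(u)|\le\beta_TQ_S(u),\qquad\big\|H^{-1/2}(P_{T'}-P_T)\Gamma(u)\big\|\le\beta_T\sqrt{Q_S(u)}.$$

Along the path from $S$ to any shard, the sizes $|T|$ halve at each step and are at least $2m$. The numbers $\beta_T$ therefore sum to at most $\beta=C_1\sqrt{\kappa\Lambda^3/m}$, which is at most $1/2$ for $C_0$ large. This maintains the induction hypothesis, and proves (8) and $H_{S_k}\preceq3H$. There are fewer than $2p$ halving steps, each using (19) at most $C\Lambda$ times. The ratio $\Lambda/n$ is at most one, since $\Lambda^3\le m$, so the total failure probability is at most $Cn^{-10}$. □
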